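# Fault-Tolerant Halpern Iteration for Finite-Sum Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduced Halpern iteration solves a monotone inclusion with $n$ components to residual $\varepsilon$ using about $n+\sqrt nLD/\varepsilon$ component evaluations, where $L$ is the average Lipschitz constant and $D$ bounds the distance to a solution. Its output can also be verified. Both properties presume that every evaluation is correct. We determine the complexity when some evaluations return arbitrary vectors. If an adversary may falsify $C$ evaluations, it is $\Theta(n(C+1)+\sqrt nLD/\varepsilon)$. If every evaluation may be false with probability $\alpha\le1/3$, it is $\Theta\big(n+n\frac{\log n}{\log(1/\alpha)}+\sqrt nLD/\varepsilon\big)$. In both models, therefore, faults leave the order of the accuracy-dependent term unchanged. For a single nonexpansive map we obtain an exact answer: the optimal deterministic residual after $N$ evaluations, up to $C$ of them false, is $2D/(N-2C+1)$.

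## 1 Introduction

We consider the problem of finding $u_*\in\mathbb R^d$ with
$$0\in F(u_*)+G(u_*),\qquad F=\frac1n\sum_{i=1}^nF_i,\tag{MI}$$
where $F$ is monotone and Lipschitz and $G$ is maximally monotone. Variational inequalities and convex-concave min-max problems are special cases. An algorithm accesses the components $F_i$ and the resolvent of $G$. It seeks a point $y$ and a vector $g\in G(y)$ with small *residual* $\|F(y)+g\|$.

**Faulty evaluations.** Cai, Alacaoglu and Diakonikolas (2024) advocate the residual in part because it is computable, so that one can check an output and rerun the method if necessary. This check, however, uses the same oracle as the method. If components are evaluated by unreliable hardware or untrusted workers, one wrong vector can ruin a run and another can conceal the damage. This leads to our question:

*How many evaluations does (MI) require when some of the answers are arbitrarily wrong?*

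We study two models. In the first, an adversary has a budget of $C$ *lies*. In the second, each answer is wrong with probability at most $\alpha$, the *fault rate*. Wrong answers are not flagged, and they need not be bounded or centered.

**Context.** For a correct oracle, Cai et al. (2024) obtained the complexity $\widetilde O(n+\sqrt nLD/\varepsilon)$ by combining the iteration of Halpern (1967) with the variance reduced solver of Alacaoglu and Malitsky (2022). Zhou (2026) removed the logarithms and proved a matching lower bound for linear-span algorithms. For one nonexpansive map, the optimal deterministic residual after $N$ evaluations is $2D/(N+1)$ (Lieder, 2021; Park and Ryu, 2022).

Any of these methods can be protected by repeating each query and voting. This multiplies the whole complexity by a factor of order $C+1$ against lies, and of order $\log(nLD/\varepsilon)$ at a constant fault rate.

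**Our contributions.** We show that neither factor is necessary.

- For one nonexpansive map, or equivalently one cocoercive operator, each lie costs exactly two evaluations (Theorem 3.3). The reason is that Halpern's potential function can be computed from a single evaluation, without knowing the solution or trusting earlier answers. This makes backtracking possible.
- For (MI) with $C$ lies, the complexity is $\Theta(n(C+1)+\sqrt nLD/\varepsilon)$ (Theorems 4.2 and 5.1).
- For (MI) with fault rate $\alpha\le1/3$, the complexity is $\Theta\big(n+n\frac{\log n}{\log(1/\alpha)}+\sqrt nLD/\varepsilon\big)$ (Theorems 4.3 and 5.1). At a constant rate, one exact evaluation of $F$ already costs order $n\log n$ queries. Our algorithm pays this once. It then uses a table of old component values to convert adversarial faults into zero-mean noise, at constant amortized cost per evaluation.

The lower bounds for (MI) hold for all randomized algorithms.

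**Further related work.** Both fault models come from the theory of searching with errors (Rivest et al., 1980; Pelc, 2002). Our backtracking rule adapts the noisy binary search of Feige et al. (1994), and our $n\log n$ lower bound is a version of their bound for majority. Stoyanov and Webster (2015) study contractive iterations under hardware faults. Byzantine-tolerant methods for variational inequalities (Tupitsa et al., 2023) address a distributed model with a fixed set of dishonest workers. We know of no earlier tight bounds for (MI) with a faulty oracle. Other borrowed techniques are credited where they are used.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean. For a random vector $X$ we write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The resolvent $J_A=(\mathrm{Id}+A)^{-1}$ of a maximally monotone operator $A$ is firmly nonexpansive (Bauschke and Combettes, 2011).

**Assumption 1.** $F$ is monotone, $G$ is maximally monotone, and (MI) has a solution $u_*$ with $\|u_0-u_*\|\le D$, where $u_0$ is the initial point.

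**Assumption 2.** For all $u,v$, we have $\frac1n\sum_i\|F_i(u)-F_i(v)\|^2\le L^2\|u-v\|^2$.

Average $\frac1L$-cocoercivity implies Assumption 2, so our upper bounds apply to that setting as well. The operator $M=F+G$ is maximally monotone. For $\eta>0$, $c\in\mathbb R^d$ and $v\in M(y)$, we have
$$\|u_0-J_{\eta M}(u_0)\|\le D,\qquad \|y-J_{\eta M}(c)\|\le\|y+\eta v-c\|.\tag{1}$$
The second inequality holds because $y=J_{\eta M}(y+\eta v)$.

**Fault models.** A query $(i,u)$ is answered by an adversary who knows the instance, the algorithm, and all coins tossed so far, but not future coins. An answer is *wrong* if it differs from $F_i(u)$.

- With **$C$ lies**, at most $C$ answers are wrong.
- With **fault rate $\alpha$**, each answer is wrong with probability at most $\alpha$, conditionally on the history and the current query.

The resolvent of $G$ is always exact.

We take $0<\alpha\le1/3$. Any fixed rate below $1/2$ reduces to this case by a constant number of repetitions. At rate $1/2$ the problem is unsolvable, because the adversary can mix the answers of two instances equally.

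**Oracle complexity.** Algorithms know $n,L,D,\varepsilon,u_0$ and the fault parameter. An *$\varepsilon$-solution* is a pair $(y,g)$ with $g\in G(y)$ and $\|F(y)+g\|\le\varepsilon$. The complexity is the least $N$ for which some randomized algorithm, making at most $N$ component queries, returns an $\varepsilon$-solution with probability at least $2/3$ for every dimension, instance and adversary. Throughout, $0<\varepsilon<LD$, and all hidden constants are universal.

## 3 Algorithm and Analysis for One Cocoercive Operator

Let $n=1$ and $G=0$. The operator $F$ is $\frac1L$-cocoercive exactly when $T=\mathrm{Id}-\frac2LF$ is nonexpansive. We therefore work with a nonexpansive map $T$ that has a fixed point $u_*$ within distance $D$ of $u_0$.

Put $R=(\mathrm{Id}-T)/2$. We call $u$ *certified at level $k$* if
$$\mathcal C_k(u):=k\|R(u)\|^2+\langle R(u),u-u_0\rangle\le0.$$
This is the usual potential for Halpern iteration (cf. Diakonikolas, 2020). What matters here is that its analysis does not depend on how $u$ was produced. The proofs for this section are in Appendix A.

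**Lemma 3.1.** *If $u$ is certified at level $k\ge0$, then $\|u-T(u)\|\le\frac{2D}{k+1}$, and*
$$u^+=\tfrac1{k+2}u_0+\tfrac{k+1}{k+2}T(u)\tag{2}$$
*is certified at level $k+1$.*

One evaluation of $T$ thus serves both to test a point and to advance from it. Algorithm 1 keeps the iterates on a stack. In this section its root is $u_0$, which is certified at level $0$, and its step is (2).

> **Algorithm 1: Backtracking Halpern iteration**
>
> **Input:** root $X_0$, target level $m$, number of rounds $N$.
>
> Start with the stack $(X_0)$. In each round, with $X_k$ on top:
> 1. Evaluate the operator at $X_k$.
> 2. If $k\ge1$ and the values received say that $X_k$ is not certified at level $\min\{k,m\}$, pop $X_k$.
> 3. Otherwise, push the result of a step from $X_k$ if $k<m$, and push a copy of $X_k$ if $k\ge m$.
>
> **Return** $X_m$, or anything if the stack is shorter.

An entry $X_k$ is *good* if it really is certified at level $\min\{k,m\}$, and *bad* otherwise. A round is *spoiled* if it pops a good entry or pushes a bad one.

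**Lemma 3.2.** *If at most $(N-m)/2$ rounds are spoiled, then the final stack contains $X_m$, and $X_m$ is good.*

The resulting guarantee is optimal, including its constant.

**Theorem 3.3.** *Let $N\ge2C$. Against $C$ lies, Algorithm 1 with $m=N-2C$ makes $N$ evaluations and returns $u$ with*
$$\|u-T(u)\|\le\frac{2D}{N-2C+1}.$$
*In dimension $d\ge2(N-2C)+1$, no deterministic algorithm making $N$ evaluations guarantees a smaller residual.*

For a given target $m$, the algorithm needs $C$ only to decide when to stop.

## 4 Algorithms and Analysis for Monotone Lipschitz Sums

We now work under Assumptions 1 and 2. Dividing $F_i$, $G$ and $\varepsilon$ by $L$, we take $L=1$ except in the statements of Theorems 4.2 and 4.3. Fix
$$\eta=2^H\ \text{ with }\ \sqrt n<\eta\le2\sqrt n,\qquad \theta=\tfrac1{2800},\qquad \sigma=70\theta=\tfrac1{40},$$
where $H\ge1$ is an integer. We have not optimized the constants.

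Like Cai et al. (2024), we apply Halpern iteration to $J_{\eta M}$. Two subroutines are described in Section 4.3. $\mathtt{Read}$ estimates a component value without bias, and $\mathtt{Resolve}$ approximates $J_{\eta M}(c)$ from a starting point $w$. The proofs are in Appendix B.

### 4.1 Backtracking Against Lies

Stack entries are now pairs $(y,g)$ with $g\in G(y)$. Writing $v=F(y)+g$, we call a pair *certified at level $k\ge1$* if
$$\mathcal V_k(y,v):=\tfrac{\eta k^2}{2}\|v\|^2+k\langle v,y-u_0\rangle\le0.$$
The root has $y=u_0$ and is certified at level $0$ by convention. Its value of $v$ plays no role. The step from level $k$ calls $\mathtt{Resolve}$ with
$$c=\frac{u_0+ky}{k+1},\qquad w=c-\frac{k}{k+1}\eta v.\tag{3}$$

The next lemma uses the potential computation behind the fast extragradient method of Lee and Kim (2021). See Jiang and Yoon (2026) for anchored proximal methods with relative errors.

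**Lemma 4.1.** *Let $(y,g)$ be certified at level $k$. If $k\ge1$, then $\|v\|\le2D/(\eta k)$. Moreover, if $g^+\in G(y^+)$ and*
$$\|y^++\eta(F(y^+)+g^+)-c\|\le\tfrac12\|w-J_{\eta M}(c)\|,$$
*then $(y^+,g^+)$ is certified at level $k+1$.*

**Theorem 4.2.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. Against $C$ lies, Algorithm 1 with the step (3), the plain version of $\mathtt{Resolve}$, and suitable $m$ and $N$ returns an $\varepsilon$-solution with probability at least $1-\delta$. Its number of component and resolvent evaluations is*
$$O\Big(n\big(C+1+\log\tfrac1\delta\big)+\frac{\sqrt nLD}{\varepsilon}\Big).$$

### 4.2 Inexact Halpern Iteration with Random Faults

At a constant fault rate, computing $F$ exactly for the test in Algorithm 1 would cost order $n\log n$ queries per round. A constant number of votes per component is not enough. It leaves a constant fraction of the values wrong, and the adversary can align these errors so that averaging does not reduce them.

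We therefore dispense with the test and make the errors unbiased. As in SAGA (Defazio et al., 2014), Algorithm 2 stores a table $\phi=(\phi_1,\dots,\phi_n)$ of recent component values. Here the table determines how much confirmation each new answer needs. The update of $u_k$ uses the extragradient correction of Solodov and Svaiter (1999).

> **Algorithm 2: Halpern iteration with unbiased reads**
>
> **Input:** $u_0$, table $\phi$, number of iterations $K$. Set $y_{-1}=u_0$.
>
> For $k=0,\dots,K-1$, with $s_k=D/(k+1)$:
> 1. $(y_k,g_k)=\mathtt{Resolve}(u_k,y_{k-1},\phi,s_k)$.
> 2. $\phi_i\leftarrow\mathtt{Read}(i,y_k,\phi_i,s_k,\theta)$ for $i=1,\dots,n$.
> 3. $u_{k+1}=\frac1{k+2}u_0+\frac{k+1}{k+2}\big(u_k-\eta(\frac1n\sum_i\phi_i+g_k)\big)$.
>
> **Return** $(y_k,g_k)$, with $k$ drawn with probability proportional to $(k+1)^2$.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, with fault rate $\alpha\le1/3$.*

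*(i) Suppose that the input table satisfies $\frac1n\sum_i\|\phi_i-F_i(u_0)\|^2\le L^2D^2$. For suitable $K$, Algorithm 2 returns $(y,g)$ with $g\in G(y)$ and $\|F(y)+g\|_2\le\varepsilon$, using $O(n+\sqrt nLD/\varepsilon)$ component and resolvent evaluations in expectation.*

*(ii) Without such a table, the complexity is*
$$O\Big(n+\frac{n\log n}{\log(1/\alpha)}+\frac{\sqrt nLD}{\varepsilon}\Big).$$

In particular, if $\frac1n\sum_i\|F_i(u_0)\|^2\le L^2D^2$, then the zero table suffices and random faults cost only a constant factor.

### 4.3 Unbiased Reads and Approximation of the Resolvent

Fix a query $(i,x)$, a guess $\phi_i$ and a scale $s>0$. In a list of answers, the *lead* of a vector is its number of occurrences minus the number of other answers. For an integer $r\ge1$, the procedure $\mathtt{Vote}(r)$ repeats the query until some vector $Y$ has lead at least
$$r+\|Y-\phi_i\|/s,$$
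and then returns $Y$. Answers far from the guess need more confirmation, which controls the second moment of the error.

We remove the remaining bias by the randomized telescoping of McLeish (2011) and Rhee and Glynn (2015).

> **Algorithm 3: $\mathtt{Read}(i,x,\phi_i,s,\gamma)$**
>
> Set $r=\lceil2\log_2(16/\gamma)\rceil$, $p=8/9$ and $Y_0=\mathtt{Vote}(r)$.
>
> For $l=1,2,\dots$, toss a fresh coin. With probability $1-p$, stop. Otherwise compute $Y_l=\mathtt{Vote}(r+l)$ from new answers.
>
> **Return** $Y_0+\sum_lp^{-l}(Y_l-Y_{l-1})$, summed over the computed $l\ge1$.

**Lemma 4.4.** *Let $\alpha\le1/3$ and $\gamma\in(0,1]$. Against every adversary, and conditionally on the history before the call, the output $\widehat F_i(x)$ of $\mathtt{Read}$ satisfies*
$$\mathbb E\widehat F_i(x)=F_i(x),\qquad \|\widehat F_i(x)-F_i(x)\|_2\le\gamma\big(s+\|F_i(x)-\phi_i\|\big).$$
*The expected number of queries is $O\big(\log(2/\gamma)+\|F_i(x)-\phi_i\|/s\big)$.*

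The resolvent solver uses recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024) and carries an operator estimate between stages, following the later phase of Zhou's (2026) method. We make the reads more precise as the stages get shorter, so that the cost of the extra precision is summable.

> **Algorithm 4: $\mathtt{Resolve}(c,w,\phi,s)$**
>
> Each $\widehat F_i(x)$ below is a new call of $\mathtt{Read}(i,x,\phi_i,s,\gamma)$.
>
> Set $w_0=w$, $c_0=c$ and $f_0=\frac1n\sum_i\widehat F_i(w)$, using $\gamma=\theta/2$.
>
> For $j=0,\dots,H-1$, let $\eta_j=2^{-j}\eta$, $\gamma=4^{-j}/5$, $\tau=\theta^2/(28\eta_j^2)$ and $N_j=56\eta_j^2/\theta^4$.
> 1. From $x_0=w_j$, take $N_j$ steps, each with a fresh uniform index $i$:
> $$x_{t+1}=J_{\frac{\tau\eta_j}{1+\tau}G}\Big(\frac{x_t+\tau c_j-\tau\eta_j\big(f_j+\widehat F_i(x_t)-\widehat F_i(w_j)\big)}{1+\tau}\Big).$$
> 2. Set $w_{j+1}=x_{N_j}$ and $c_{j+1}=(c_j+w_{j+1})/2$.
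> 3. Let $f_{j+1}$ be $f_j$ plus the average of $\widehat F_i(w_{j+1})-\widehat F_i(w_j)$ over $N_j$ fresh uniform indices.
>
> **Return** $y=J_G(c_H-f_H)$ and $g=c_H-f_H-y$.

The *plain version* replaces each read by a single query and does not use $\phi$ or $s$. In both versions, $g\in G(y)$ regardless of the answers.

**Proposition 4.5.** *Let $e=y+\eta(F(y)+g)-c$. At fault rate $\alpha\le1/3$, Algorithm 4 satisfies $\|e\|_2\le\sigma\Delta$, where*
$$\Delta=\|w-J_{\eta M}(c)\|+\Big(\frac1n\sum_i\|\phi_i-F_i(w)\|^2\Big)^{1/2}+s.$$
*It makes $O(n)$ resolvent evaluations and $O(n\Delta/s)$ expected queries. The plain version always makes $O(n)$ evaluations. With a correct oracle, it satisfies $\|e\|_2\le\sigma\|w-J_{\eta M}(c)\|$.*

## 5 Lower Bounds

The following theorem, proved in Appendix C, shows that both complexities are tight.

**Theorem 5.1.** *Under Assumptions 1 and 2, even with $G=0$, the complexity is:*

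*(i) $\Omega(n(C+1))$ against $C\ge0$ lies. If $\varepsilon\le LD/(8\sqrt n)$, this holds even when all values $F_i(u_0)$ are given.*

*(ii) $\Omega\big(n+n\log n/\log(1/\alpha)\big)$ at fault rate $\alpha\le1/3$.*

*(iii) $\Omega(\sqrt nLD/\varepsilon)$ with a correct oracle.*

Part (i) and Theorem 4.3(i) separate the two models. One trusted pass over the components reduces the cost of random faults to a constant factor, but it does not remove the cost of lies.

For linear-span algorithms, part (iii) is due to Zhou (2026), following gap lower bounds of Han et al. (2024). We include a proof for our unrestricted model, using a chain of hidden directions in the manner of Woodworth and Srebro (2016).

## 6 Conclusion

We determined the complexity of finite-sum monotone inclusions under adversarial lies and under random faults. Up to universal constants, each kind of fault adds a term that does not depend on the accuracy.

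Our two algorithms work differently: one tests and retracts its steps, while the other removes the bias of the errors. The optimal complexity when both kinds of faults occur together remains open. It is also open whether Theorem 4.3 can be attained without storing $n$ vectors.

## A Omitted Proofs From Section 3

**Proof of Lemma 3.1.** Nonexpansiveness of $T$ is equivalent to
$$\|R(x)-R(x')\|^2\le\langle R(x)-R(x'),x-x'\rangle.\tag{4}$$
Write $r=R(u)$ and $r^+=R(u^+)$. Adding (4) for the pair $(u,u_*)$ to $\mathcal C_k(u)\le0$ gives $(k+1)\|r\|^2\le\langle r,u_0-u_*\rangle\le D\|r\|$. This proves the first claim.

By (2),
$$(k+1)(u^+-u)=u_0-u^+-2(k+1)r,\qquad (k+2)(u^+-u)=u_0-u-2(k+1)r.$$
Multiply (4) for $(u^+,u)$ by $(k+1)(k+2)$. Use the first identity in the inner product with $r^+$ and the second in the inner product with $r$. The terms in $\langle r^+,r\rangle$ cancel, leaving $(k+2)\,\mathcal C_{k+1}(u^+)\le(k+1)\,\mathcal C_k(u)$. ∎

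**Proof of Lemma 3.2.** Let $a$ be the number of pops and $b$ the number of bad entries in the final stack. Each pop of a good entry is a spoiled round. Each bad entry, whether popped or remaining, was pushed in a spoiled round. These rounds are distinct, so $a+b\le(N-m)/2$.

The final top index is therefore $h=N-2a\ge m+2b$. The entries $X_m,\dots,X_h$ are identical. If $X_m$ were bad, we would have $b\ge h-m+1\ge2b+1$, which is impossible. ∎

**Proof of Theorem 3.3.** By Lemma 3.1, a round with a correct answer is not spoiled. The upper bound follows from Lemmas 3.2 and 3.1.

For the lower bound, take $u_0=0$, $m=N-2C$ and $a=D/\sqrt{m+1}$. For orthonormal vectors $z_1,\dots,z_{m+1}$, define
$$T_+(u)=\big(2a-\langle z_{m+1},u\rangle\big)z_1+\sum_{l=1}^m\langle z_l,u\rangle z_{l+1}.$$
This map is nonexpansive, and its fixed point $a\sum_lz_l$ has norm $D$. Moreover,
$$\Big\langle\sum_lz_l,\,T_+(u)-u\Big\rangle=2a-2\langle z_{m+1},u\rangle.$$
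Hence $\|u-T_+(u)\|\ge2D/(m+1)$ whenever $\langle z_{m+1},u\rangle\le0$. Define $T_-$ by replacing $z_{m+1}$ with $-z_{m+1}$. Then every point has residual at least $2D/(m+1)$ for one of the two maps.

For $j\le m$, on receiving the $j$th query $x_j$, the adversary chooses $z_j$ orthogonal to $x_1,\dots,x_j$ and to the earlier $z_l$. It answers
$$2az_1+\sum_{l<j}\langle z_l,x_j\rangle z_{l+1}.$$
It then chooses $z_{m+1}$ orthogonal to $x_1,\dots,x_m,z_1,\dots,z_m$, which is possible since $d\ge2m+1$. The first $m$ answers are correct for both maps.

The adversary answers the next $C$ queries according to $T_+$ and the last $C$ according to $T_-$. For either map, the transcript contains at most $C$ lies. For one of them, the output has residual at least $2D/(m+1)$. ∎

## B Omitted Proofs From Section 4

We begin with the subroutines and then analyze the two outer iterations.

### B.1 Unbiased Reads

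**Proof of Lemma 4.4.** Write $f=F_i(x)$. Consider one vote, and let $W_t$ be the number of wrong answers minus the number of correct ones among its first $t$ answers. The lead of $f$ is $-W_t$, and the lead of any other vector is at most $W_t$.

With $\lambda=(1-\alpha)/\alpha\ge2$, the process $\lambda^{W_t}$ is a supermartingale. Hence the maximum $Z$ of $W_t$ during the vote satisfies
$$\mathbb P(Z\ge k)\le\lambda^{-k}\le2^{-k}.\tag{5}$$
The process $W_t+t/3$ is also a supermartingale. By optional stopping, $\mathtt{Vote}(r)$ makes at most $3\lceil r+\|f-\phi_i\|/s\rceil$ queries in expectation.

If the output $Y$ differs from $f$, then $Z\ge r+\|Y-\phi_i\|/s$. Thus
$$\|Y-f\|\le\|f-\phi_i\|\,\mathbf 1\{Z\ge r\}+s(Z-r)_+.$$
By (5), $\mathbb E(Z-r)_+^2\le\sum_{k\ge1}(2k-1)2^{-r-k}=3\cdot2^{-r}$. Therefore, conditionally on any history before the vote,
$$\|Y-f\|_2\le2^{-r/2}\beta,\qquad \beta:=\sqrt3\,(s+\|f-\phi_i\|).\tag{6}$$

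Now consider $\mathtt{Read}$. Let $I_l$ indicate that $Y_l$ is computed, so that $\mathbb EI_l=p^l$. Put
$$A_l=I_lp^{-l}(Y_l-f),\qquad B_l=I_lp^{-l}(Y_{l-1}-f).$$
Then $\widehat F_i(x)-f=A_0+\sum_{l\ge1}(A_l-B_l)$. The $l$th coin is tossed after $Y_{l-1}$ is known, so $\mathbb EB_l=\mathbb EA_{l-1}$. Since $(2p)^{-1/2}=3/4$, inequality (6) gives
$$\|A_l\|_2\le2^{-r/2}\beta(3/4)^l,\qquad \|B_l\|_2\le\sqrt2\cdot2^{-r/2}\beta(3/4)^l.$$
The series therefore converges in $L^2$, and its mean telescopes to $\lim_l\mathbb EA_l=0$. Its $L^2$ norm is at most
$$(4+3\sqrt2)\,2^{-r/2}\beta\le\gamma(s+\|f-\phi_i\|).$$
Finally, the expected number of queries is at most $\sum_{l\ge0}3p^l\lceil r+l+\|f-\phi_i\|/s\rceil$, which has the stated order. ∎

### B.2 Approximating the Resolvent

**Proof of Proposition 4.5.** Put $\eta_H=1$, and for $0\le j\le H$ define
$$b_j=f_j-F(w_j),\qquad z_j=J_{\eta_jM}(c_j-\eta_jb_j),\qquad \rho_j=2\cdot4^{-j}\Delta.$$
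By Lemma 4.4, the errors of successive reads are martingale differences. If $x$ is determined by the past and $i$ is a fresh uniform index, the same lemma and Assumption 2 give
$$\|\widehat F_i(x)-F_i(x)\|_2\le\gamma\big(\Delta+\|x-w\|_2\big).\tag{7}$$
For the first $n$ reads, orthogonality of martingale differences gives
$$\eta\|b_0\|_2\le\frac{\eta}{\sqrt n}\cdot\frac\theta2\Delta\le\theta\Delta.$$

We prove by induction that
$$\|w_j-z_j\|_2\le\rho_j,\qquad \|w_j-w\|_2\le(1+\theta)\sum_{l<j}\rho_l\le4\Delta.\tag{8}$$
For $j=0$, we have $\|w-z_0\|_2\le\|w-J_{\eta M}(c)\|+\eta\|b_0\|_2\le\rho_0$. Assume (8) for some $j<H$.

*The inner loop.* For $x$ determined by the past, let
$$\xi(x)=\widehat F_i(x)-\widehat F_i(w_j)-\big(F(x)-F(w_j)\big).$$
It has conditional mean zero. By (7), (8) and $\gamma=4^{-j}/5$,
$$\|\xi(x)\|_2\le(1+\gamma)\|x-w_j\|_2+10\gamma\Delta\le2\|x-w_j\|_2+\rho_j.\tag{9}$$

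The operator estimate in step 1 equals $F(x_t)+b_j+\xi(x_t)$. Without $\xi$, that step has $z_j$ as a fixed point. Let $a_t=\|x_t-z_j\|_2^2$. Since the resolvent is nonexpansive and $F$ is monotone and $1$-Lipschitz,
$$(1+\tau)^2a_{t+1}\le a_t+\tau^2\eta_j^2\big(a_t+\|\xi(x_t)\|_2^2\big).$$
By (9), $\|\xi(x_t)\|_2^2\le(2\sqrt{a_t}+3\rho_j)^2\le13(a_t+\rho_j^2)$. Using $14\tau^2\eta_j^2=\tau\theta^2/2$, we obtain
$$(1+\tau)a_{t+1}\le a_t+\tau\theta^2\rho_j^2/2.$$
It follows that $a_t\le\rho_j^2$ and $a_t\le\big((1+\tau)^{-t}+\theta^2/2\big)\rho_j^2$ for all $t$. As $(1+\tau)^{N_j}\ge\tau N_j=2/\theta^2$,
$$\|w_{j+1}-z_j\|_2\le\theta\rho_j,\qquad \|w_{j+1}-w_j\|_2\le(1+\theta)\rho_j.\tag{10}$$

*The change of stage.* The vector $b_{j+1}-b_j$ is an average of $N_j$ martingale differences of the form $\xi(w_{j+1})$. By (9) and (10),
$$\|b_{j+1}-b_j\|_2\le4\rho_j/\sqrt{N_j}\le\theta\rho_j/\eta_j.\tag{11}$$
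The definition of $z_j$ implies $z_j=J_{\eta_{j+1}M}\big(\frac{c_j+z_j}2-\eta_{j+1}b_j\big)$. Comparing this with the definition of $z_{j+1}$ gives
$$\|w_{j+1}-z_{j+1}\|_2\le\tfrac32\|w_{j+1}-z_j\|_2+\eta_{j+1}\|b_{j+1}-b_j\|_2\le2\theta\rho_j=8\theta\rho_{j+1}.\tag{12}$$
This completes the induction. Inequalities (10) and (12) also give $\|w_{j+1}-w_j\|_2\le9\theta\rho_j$ for $1\le j<H$.

*The output.* Let $q_j=(c_j-w_j)/\eta_j$. Then $\eta q_1=c-w_1$ and $q_{j+1}=q_j-(w_{j+1}-w_j)/\eta_j$. Substituting the definition of $g$, we find
$$e=(y-w_1)+\eta(q_H-q_1)+\eta\big(F(y)-F(w_H)+w_H-y-b_H\big).$$
We have $y=J_G(c_H-b_H-F(w_H))$ and $z_H=J_G(c_H-b_H-F(z_H))$. Hence $\|y-w_H\|_2\le2\|w_H-z_H\|_2\le16\theta\rho_H$. Combining the estimates,
$$\begin{aligned}\|e\|_2&\le\sum_{j=1}^{H-1}(1+2^j)\,9\theta\rho_j+(1+2^{H+1})\,16\theta\rho_H+\theta\Delta+\sum_{j=0}^{H-1}2^j\theta\rho_j\\&\le(24+40+1+4)\,\theta\Delta\le\sigma\Delta.\end{aligned}$$

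*The cost.* Every point $x$ that is read satisfies $\|x-w\|_2\le8\Delta$. By Lemma 4.4 and $\Delta\ge s$, a read in stage $j$ costs $O(j+\Delta/s)$ queries in expectation. That stage makes $4N_j=O(4^{-j}n)$ reads and $N_j$ resolvent evaluations. The first $n$ reads cost $O(n\Delta/s)$ in total. Summing gives the stated bounds.

The plain version makes $n+4\sum_jN_j=O(n)$ queries. With a correct oracle, all its read errors vanish, so the argument above applies with $\Delta=\|w-J_{\eta M}(c)\|$. ∎

### B.3 Backtracking Against Lies

**Proof of Lemma 4.1.** For $k\ge1$, certification and monotonicity give
$$\tfrac{\eta k}2\|v\|^2\le\langle v,u_0-y\rangle\le\langle v,u_0-u_*\rangle\le D\|v\|.$$

For the second claim, let $v^+=F(y^+)+g^+$, $h=(c-y^+)/\eta$ and $e=\eta(v^+-h)$. By (3),
$$k(y^+-y)=u_0-y^+-(k+1)\eta h,\qquad (k+1)(y^+-y)=u_0-y-(k+1)\eta h.$$
We substitute these into $k(k+1)\langle v^+-v,y^+-y\rangle\ge0$, which also holds for $k=0$. This gives
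$$(k+1)\langle v^+,y^+-u_0\rangle-k\langle v,y-u_0\rangle\le-(k+1)^2\eta\big\langle v^+-\tfrac k{k+1}v,\,h\big\rangle.$$
Completing squares and using $\eta(\frac k{k+1}v-h)=y^+-w$, we obtain
$$\mathcal V_{k+1}(y^+,v^+)-\mathcal V_k(y,v)\le\frac{(k+1)^2}{2\eta}\big(\|e\|^2-\|y^+-w\|^2\big).$$
By (1) and the hypothesis, $\|y^+-w\|\ge\|w-J_{\eta M}(c)\|-\|e\|\ge\|e\|$. The right-hand side is therefore nonpositive. ∎

**Proof of Theorem 4.2.** Take $m=\lceil2D/(\eta\varepsilon)\rceil$ and $N=2m+4C+\lceil\log_2(1/\delta)\rceil$. Each round makes $O(n)$ evaluations, which gives the stated cost.

Call a round *unlucky* if it is spoiled but contains no lie. Such a round coincides with the execution that uses the same coins and a correct oracle. That execution is spoiled only if $\mathtt{Resolve}$, called from a good entry, violates the inequality in Lemma 4.1. By Proposition 4.5 and Markov's inequality, each round is thus unlucky with conditional probability at most $4\sigma^2=1/400$.

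By a union bound over sets of rounds, more than $N/4$ rounds are unlucky with probability at most $2^N400^{-N/4}\le2^{-N}\le\delta$. Otherwise, at most $C+N/4\le(N-m)/2$ rounds are spoiled. Lemmas 3.2 and 4.1 then show that the output is an $\varepsilon$-solution. ∎

### B.4 Halpern Iteration with Random Faults

**Proof of Theorem 4.3(i).** With $\phi$ denoting the table after iteration $k$, define
$$v_k=F(y_k)+g_k,\qquad e_k=y_k+\eta v_k-u_k,$$
$$\nu_k=\eta\Big(\frac1n\sum_i\phi_i-F(y_k)\Big),\qquad E_k=\Big(\frac1n\sum_i\|\phi_i-F_i(y_k)\|^2\Big)^{1/2}.$$
The input table has $E_{-1}\le D$. Put
$$\Delta_k=\|y_{k-1}-J_{\eta M}(u_k)\|+E_{k-1}+s_k.$$

*One iteration.* Condition on the history before iteration $k$. Proposition 4.5 gives $\|e_k\|_2\le\sigma\Delta_k$. By Lemma 4.4 and (1),
$$\|E_k\|_2\le\theta\big(s_k+E_{k-1}+\|y_k-y_{k-1}\|_2\big)\le\theta\big(\Delta_k+\|e_k\|_2\big)\le2\theta\Delta_k.$$
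The read errors in step 2 are martingale differences. Hence $\nu_k$ has mean zero given the history up to $(y_k,g_k)$, and
$$\|\nu_k\|_2=\eta n^{-1/2}\|E_k\|_2\le4\theta\Delta_k.$$
By induction, all these variables are square integrable.

For a sequence $x=(x_k)_{0\le k<K}$, write
$$\bar x_k=(k+1)x_k,\qquad |x|=\Big(\sum_{k<K}\mathbb E\|\bar x_k\|^2\Big)^{1/2}.$$
The preceding bounds imply
$$|e|,\ |\nu|,\ |E|\le\sigma|\Delta|.\tag{13}$$

*Comparison with the exact iteration.* Let $S_k=\sum_{l<k}(\eta\bar v_l+\bar\nu_l)$. Step 3 of Algorithm 2 gives
$$(k+1)(u_k-u_0)=-S_k,\qquad (k+1)(y_k-u_0)=\bar e_k-S_k-\eta\bar v_k.\tag{14}$$
Let $u_k'$ be the exact iterates (2) for $T=J_{\eta M}$, started at $u_0$. Put $y_k'=T(u_k')$ and $v_k'=(u_k'-y_k')/\eta\in M(y_k')$. These satisfy (14) with $e=\nu=0$ and corresponding sums $S_k'$. Lemma 3.1 gives $\eta|v'|\le2D\sqrt K$.

Set $d_k=\eta(v_k-v_k')$ and $\Sigma_k=S_k-S_k'$. By (14), monotonicity of $M$ at $y_k$ and $y_k'$ reads
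$$\langle\bar d_k,\ \bar e_k-\Sigma_k-\bar d_k\rangle\ge0.$$
Since $\Sigma_{k+1}=\Sigma_k+\bar d_k+\bar\nu_k$ and $\nu_k$ has conditional mean zero,
$$\mathbb E\|\Sigma_{k+1}\|^2\le\mathbb E\big[\|\Sigma_k\|^2+\|\bar e_k\|^2-\|\bar d_k-\bar e_k\|^2+\|\bar\nu_k\|^2\big].$$
Summing over $k$ gives $|d-e|^2\le|e|^2+|\nu|^2$. With (13), this yields
$$\eta|v|\le2D\sqrt K+3\sigma|\Delta|.\tag{15}$$

*Bounding $|\Delta|$.* By (1), $\Delta_0\le3D$, and for $k\ge1$,
$$\|y_{k-1}-J_{\eta M}(u_k)\|\le\|e_{k-1}\|+\|u_{k-1}-u_k\|.$$
By (14), $(k+1)(u_{k-1}-u_k)=\frac{k+1}k(S_k-S_{k-1})-S_k/k$. Hence
$$\bar\Delta_k\le D+2\|\bar e_{k-1}\|+2\bar E_{k-1}+2\|S_k-S_{k-1}\|+\|S_k\|/k.$$
Hardy's inequality states that $\sum_{k=1}^K\|S_k/k\|^2\le4\sum_{k=1}^K\|S_k-S_{k-1}\|^2$. Together with (13) and (15), it gives
$$|\Delta|\le3D\sqrt K+4\sigma|\Delta|+4\big(\eta|v|+|\nu|\big)\le11D\sqrt K+20\sigma|\Delta|.$$
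As $\sigma=1/40$, we conclude that $|\Delta|\le22D\sqrt K$ and $\eta|v|\le4D\sqrt K$.

*Accuracy and cost.* Since $\sum_{k<K}(k+1)^2\ge K^3/3$, the output satisfies $\|F(y)+g\|_2\le7D/(\eta K)$. We take $K=\lceil7D/(\eta\varepsilon)\rceil$.

By Proposition 4.5 and Lemma 4.4, iteration $k$ makes $O(n\,\mathbb E\Delta_k/s_k)=O(n\,\mathbb E\bar\Delta_k/D)$ evaluations in expectation. By the Cauchy–Schwarz inequality, the total is
$$O(n\sqrt K\,|\Delta|/D)=O(nK)=O(n+\sqrt nD/\varepsilon).\qquad∎$$

**Proof of Theorem 4.3(ii).** For each $i$, repeat the query $(i,u_0)$ until some vector has lead
$$r_0=\lceil2\log(10n)/\log(1/\alpha)\rceil,$$
and let $\phi_i$ be that vector. As in Appendix B.1, this takes at most $3nr_0$ queries in expectation. By (5) and $\alpha/(1-\alpha)\le\sqrt\alpha$, the whole table is correct with probability at least $9/10$.

Now run Algorithm 2 with accuracy $\varepsilon/4$. Abort either phase if it exceeds twenty times the bound on its expected cost. By Markov's inequality, the failure probability is at most $\frac1{10}+\frac1{20}+\frac1{20}+\frac1{16}<\frac13$. ∎

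## C Omitted Proofs From Section 5

Take $u_0=0$ and $G=0$. In each part we draw the instance from a finite family and use an adversary that ignores the algorithm's coins. It therefore suffices to show that every deterministic algorithm with $N$ queries fails with probability greater than $1/3$.

**Proof of Theorem 5.1(i).** Let $d=1$. Draw $i_*\in\{1,\dots,n\}$ and $\omega\in\{-1,1\}$ uniformly, and set
$$F_i(u)=L\big(u-nD\omega\,\mathbf 1\{i=i_*\}\big).$$
Then $F(u)=L(u-\omega D)$, so every $\varepsilon$-solution has sign $\omega$. The adversary answers $Lu$ to the first $C$ queries to $i_*$ and is otherwise correct.

Suppose $N\le n(C+1)/4$, and consider the reference run in which every answer is $Lu$. At most $n/4$ indices are queried more than $C$ times in that run. If $i_*$ is not among them, the actual run equals the reference run for both values of $\omega$. The failure probability is thus at least $3/8$.

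For the second assertion, draw $\omega\in\{0,1\}$ uniformly and use
$$F_i(u)=\frac{4\varepsilon}{D}\Big(\big(1+n\omega\,\mathbf 1\{i=i_*\}\big)u-D\Big).$$
All values $F_i(0)$ equal $-4\varepsilon$. Assumption 2 holds because $4\varepsilon\sqrt{n+3}/D\le L$. The sets of $\varepsilon$-solutions for the two values of $\omega$ are $[\frac34D,\frac54D]$ and $[\frac38D,\frac58D]$, which are disjoint. The same argument applies, with reference answers $4\varepsilon(u-D)/D$. ∎

**Proof of Theorem 5.1(ii).** Let $d=1$ and $m=\lfloor n/2\rfloor$. For $x\in\{0,1\}^n$, set
$$F_i(u)=L\big(u-2D(nx_i-m-\tfrac12)\big).$$
The solution is $-D$ if $x$ has $m$ ones, and $D$ if it has $m+1$ ones. Let $\mathbb P_m$ and $\mathbb P_{m+1}$ denote the laws of the run when $x$ is uniform with the respective number of ones. An $\varepsilon$-solution distinguishes the two cases.

An answer reveals only one bit. The adversary reports a one as a zero with probability $\alpha$, independently at each query, and reports zeros correctly.

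Let $r\ge1$ be an integer such that $q=\alpha^r$ satisfies $nq\ge10^4$, and suppose $N\le nr/20$. At most $n/20$ indices are queried more than $r$ times. We may therefore replace the algorithm by a stronger one that receives the first $r$ answers for every index, and then adaptively *opens* at most $n/20$ indices to learn their true bits. It can simulate any further answers itself, and we again fix its coins.

Call an index *unresolved* if it is unopened and its $r$ answers are all zero. The transcript determines all other bits. Under $\mathbb P_m$ it therefore determines the numbers $h$ and $z$ of unresolved ones and zeros. Counting the possible positions of the unresolved ones gives the likelihood ratio of the transcript:
$$\frac{\mathbb P_{m+1}}{\mathbb P_m}=\frac{\binom{h+z}{h+1}q^{h+1}\big/\binom n{m+1}}{\binom{h+z}{h}q^{h}\big/\binom n{m}}=\frac{qz}{h+1}\cdot\frac{m+1}{n-m}\ge\frac{0.45\,nq}{h+1}.$$
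Here we used $z\ge n-m-n/20\ge0.45n$.

Under $\mathbb P_m$, the number $h$ is at most a $\mathrm{Binomial}(m,q)$ variable, whose mean and variance are at most $nq/2$. By Chebyshev's inequality, $h+1\le0.55\,nq$ with probability at least $0.97$. The two error probabilities therefore sum to at least $0.97\cdot\frac9{11}>\frac23$.

Thus the complexity exceeds $nr/20$. Take $r=\lfloor\log(n/10^4)/\log(1/\alpha)\rfloor$ when this is positive. Combining the result with the bound $\Omega(n)$ from part (i) for $C=0$ proves the claim. ∎

**Proof of Theorem 5.1(iii).** Let $\ell=\lfloor LD/(4\sqrt n\,\varepsilon)\rfloor$. If $\ell=0$, the claim follows from the bound $\Omega(n)$. Otherwise, we show that $N\le n\ell/8$ queries do not suffice.

*The instance.* Split the coordinates into $\ell$ blocks of size $B=512(N+1)\ell^4$. Independently for each $j$, draw a uniform coordinate vector $z_j$ from block $j$ and a uniform index $i_j$.

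Put $a=\ell^{-1/2}$ and $\lambda=a/(4\ell)$. Let $\Psi$ be projection onto the ball of radius $2$, followed by coordinatewise soft thresholding at level $\lambda$. This map is nonexpansive, and $\Psi(u)$ has at most $4/\lambda^2=64\ell^3$ nonzero coordinates. Define $\psi_0\equiv a$, $\psi_j(u)=\langle z_j,\Psi(u)\rangle$, and
$$A_i(u)=u-n\sum_{j:\,i_j=i}\psi_{j-1}(u)z_j,\qquad A(u)=\frac1n\sum_iA_i(u)=u-\sum_{j=1}^\ell\psi_{j-1}(u)z_j.$$

The operator $A$ is the identity minus a nonexpansive map, so it is monotone. It vanishes at $\sum_j(a-(j-1)\lambda)z_j$, a point of norm at most $1$. The $A_i$ satisfy Assumption 2 with constant $1+\sqrt n\le2\sqrt n$. Hence
$$F_i(u)=\frac{LD}{2\sqrt n}A_i(u/D)$$
is an admissible instance. After rescaling, an $\varepsilon$-solution gives a point $u$ with $\|A(u)\|\le1/(2\ell)$.

*Every such point has $\psi_\ell(u)>0$.* Let $r_j=\langle z_j,A(u)\rangle=\langle z_j,u\rangle-\psi_{j-1}(u)$. Then $\sum_j|r_j|\le a/2$. Since $|\psi_j(u)|\le|\langle z_j,u\rangle|$, induction gives $|\langle z_j,u\rangle|\le3a/2$ for all $j$.

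The part of $u$ orthogonal to all the $z_j$ equals the corresponding part of $A(u)$. Thus $\|u\|\le2$, and the projection in $\Psi$ is inactive. It follows that $\psi_j(u)\ge\psi_{j-1}(u)-|r_j|-\lambda$, and so $\psi_\ell(u)\ge a/4$.

*The algorithm is unlikely to find such a point.* Treat the output as query $N+1$, and continue afterwards with queries at $0$ that cycle through the indices. Define an ideal run with phases $j=1,\dots,\ell$. In phase $j$, answers are computed with $\psi_j,\dots,\psi_\ell$ replaced by zero. The phase ends with its first query to index $i_j$.

Before that query, the answers depend only on $(i_l,z_l)_{l<j}$. Phase $j$ therefore has length at most $n/4$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ more than half of the phases are longer than $n/4$. In that case query $N+1$ falls within one of the phases.

The query points of phases $1,\dots,j$ are independent of $z_j$, and at most $N+1$ of them are nonzero. So $\psi_j$ is nonzero at one of them with probability at most $64\ell^3(N+1)/B=1/(8\ell)$. With probability at least $7/8$, this happens for no $j$, and then the ideal and actual runs agree throughout the phases.

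With probability at least $3/8$, both events occur. The output then has $\psi_\ell=0$ and is not an $\varepsilon$-solution. The complexity therefore exceeds $n\ell/8\ge\sqrt nLD/(64\varepsilon)$. ∎
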